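# A Short Proof of the Convex Reformulation for Two-sided Distributionally Robust Chance Constraints with Interval Moments

Claude

*Autonomous unpublished manuscript*

Abstract—**Yang, Xu, Xu, and Sun showed that a two-sided distributionally robust (DR) chance constraint has an exact second-order cone program (SOCP) reformulation when the mean lies in a box and the covariance lies in an interval of the semidefinite order. This letter gives a short, self-contained proof of their theorem for every nonempty ambiguity set of this type and every risk level in (0, 1). Sufficiency is one application of Markov's inequality. For necessity, the auxiliary variables of the SOCP are read off from one distribution with at most three atoms. The proof uses neither duality for moment problems nor a formula for the worst-case probability, and it covers singular covariances.**

Index Terms—**Two-sided chance constraint, distributionally robust, second-order cone, interval moment, Markov's inequality.**

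## I. Introduction

DISTRIBUTIONALLY robust (DR) chance constraints protect a decision against all distributions that fit the available statistics. In power systems, the protected quantity is often limited from both sides. For example, an uncertain flow $\omega$ on a line of capacity $T$ is required to satisfy

$$\mathbb{P}(|\omega|\le T)\ge 1-\varepsilon \tag{1}$$

for every admissible distribution $\mathbb{P}$, where $\varepsilon$ is the risk level.

Xie and Ahmed [1] found an exact second-order cone program (SOCP) reformulation of this requirement when the mean and covariance are known. Yang, Xu, Xu, and Sun [2] extended it to moments known only within intervals. The proof in [2] dualizes a moment problem, following [1], and applies Fourier-Motzkin elimination. It then identifies the resulting set with the conic one through nested cases.

A more elementary route starts from the sharp Chebyshev bound for an asymmetric interval, which goes back to Selberg [3]. References [4] and [5] give short proofs of that bound, and the projection property of [6], reproved in [7], carries it to random vectors. However, the bound has three regimes, each with its own extremal distribution, and it still has to be converted into the conic constraints. The question is whether these constraints can be reached without computing the worst-case probability at all.

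This letter shows that they can. The idea is to prescribe the tail mass of a test distribution and let the positions of its atoms vary. The two scalar variables of the SOCP are then parameters of the distribution, and the conic inequality says that its outer atoms lie within the limits.

The theorem belongs to [1] and [2], and the ingredients of the proof are classical. Markov's inequality for a shifted square is the standard tool in [4] and [5]. The test distributions are reparametrized versions of the extremal distributions given there, and their extension to vectors is an instance of the projection property. The contribution is the direct passage from these distributions to the SOCP. No result of [1]-[7] is assumed.

## II. Convex Reformulation with Interval Moments

The distribution of the random vector $\boldsymbol{\xi}\in\mathbb{R}^K$ ranges over the ambiguity set

$$\begin{aligned}\mathcal{P}=\big\{\mathbb{P}:\ &\mathbb{E}_{\mathbb{P}}(\boldsymbol{\xi})=\boldsymbol{\mu},\ \operatorname{Cov}_{\mathbb{P}}(\boldsymbol{\xi})=\boldsymbol{\Sigma},\\ &\underline{\boldsymbol{\mu}}\le\boldsymbol{\mu}\le\overline{\boldsymbol{\mu}},\ \underline{\boldsymbol{\Sigma}}\preceq\boldsymbol{\Sigma}\preceq\overline{\boldsymbol{\Sigma}}\big\}\end{aligned} \tag{2}$$

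where vectors are compared componentwise and symmetric matrices in the semidefinite order. This is the order used in the proof in [2], at (A36) and the lines after it. Entrywise covariance bounds are discussed in Appendix B. If $\mathcal{P}$ is nonempty, then $\overline{\boldsymbol{\Sigma}}\succeq\boldsymbol{0}$ and $\overline{\boldsymbol{\Sigma}}\succeq\underline{\boldsymbol{\Sigma}}$, so $\overline{\boldsymbol{\Sigma}}$ is itself an admissible covariance.

The two-sided DR chance constraint on a decision $\boldsymbol{x}$ is

$$\inf_{\mathbb{P}\in\mathcal{P}}\mathbb{P}\big(l(\boldsymbol{x})\le\boldsymbol{a}(\boldsymbol{x})^{\mathrm T}\boldsymbol{\xi}+b(\boldsymbol{x})\le u(\boldsymbol{x})\big)\ge1-\varepsilon \tag{3}$$

where $l$, $\boldsymbol{a}$, $b$, and $u$ are affine. Write $T_1=(u-l)/2$ and $T_2=(u+l)/2$.

**Theorem 1** ([2, Theorem 1]): let $0<\varepsilon<1$, and let the set $\mathcal{P}$ in (2) be nonempty. Then $\boldsymbol{x}$ satisfies (3) if and only if there exist $y,z\in\mathbb{R}$ and $\boldsymbol{\lambda}_1,\dots,\boldsymbol{\lambda}_4\in\mathbb{R}^K$ such that

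$$y^2+\boldsymbol{a}(\boldsymbol{x})^{\mathrm T}\overline{\boldsymbol{\Sigma}}\boldsymbol{a}(\boldsymbol{x})\le\varepsilon(T_1(\boldsymbol{x})-z)^2 \tag{4}$$

$$\boldsymbol{\lambda}_1^{\mathrm T}\overline{\boldsymbol{\mu}}-\boldsymbol{\lambda}_2^{\mathrm T}\underline{\boldsymbol{\mu}}+(b(\boldsymbol{x})-T_2(\boldsymbol{x}))\le y+z \tag{5}$$

$$\boldsymbol{\lambda}_3^{\mathrm T}\overline{\boldsymbol{\mu}}-\boldsymbol{\lambda}_4^{\mathrm T}\underline{\boldsymbol{\mu}}-(b(\boldsymbol{x})-T_2(\boldsymbol{x}))\le y+z \tag{6}$$

$$\boldsymbol{a}(\boldsymbol{x})=\boldsymbol{\lambda}_1-\boldsymbol{\lambda}_2,\qquad-\boldsymbol{a}(\boldsymbol{x})=\boldsymbol{\lambda}_3-\boldsymbol{\lambda}_4 \tag{7}$$

$$0\le z\le T_1(\boldsymbol{x}),\qquad y\ge0,\qquad\boldsymbol{\lambda}_1,\dots,\boldsymbol{\lambda}_4\ge\boldsymbol{0}. \tag{8}$$

*Proof:* given in Appendix A.

These are SOCP constraints because, under (8), inequality (4) reads $\|(y,\overline{\boldsymbol{\Sigma}}^{1/2}\boldsymbol{a}(\boldsymbol{x}))\|_2\le\sqrt{\varepsilon}\,(T_1(\boldsymbol{x})-z)$.

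The proof also provides explicit values of $y$ and $z$. Define the largest mean offset and the largest standard deviation by

$$m=\max_{\underline{\boldsymbol{\mu}}\le\boldsymbol{\mu}\le\overline{\boldsymbol{\mu}}}\big|\boldsymbol{a}(\boldsymbol{x})^{\mathrm T}\boldsymbol{\mu}+b(\boldsymbol{x})-T_2(\boldsymbol{x})\big|,\qquad s=\sqrt{\boldsymbol{a}(\boldsymbol{x})^{\mathrm T}\overline{\boldsymbol{\Sigma}}\boldsymbol{a}(\boldsymbol{x})}. \tag{9}$$

Whenever (3) holds, one may take

$$y=\min\big\{m,\ s\sqrt{\varepsilon/(1-\varepsilon)}\big\},\qquad z=m-y. \tag{10}$$

Hence (3) is also equivalent to $T_1(\boldsymbol{x})\ge z+r$, with $y,z$ from (10) and $r=\sqrt{(y^2+s^2)/\varepsilon}$.

## III. Case Study

### A. A Single Line

Consider (1) with $\varepsilon=0.2$, for a flow with mean in $[-m,m]$ and standard deviation at most $s=11$ MW. Table I lists the values (10), the least admissible capacity $z+r$, and the test distribution of Appendix A in the limit where its tail mass equals $\varepsilon$.

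TABLE I
AUXILIARY VARIABLES AND TEST DISTRIBUTIONS (FLOWS IN MW)

| $m$ | $y$ | $z$ | $z+r$ | Atoms | Probabilities |
|---|---|---|---|---|---|
| 2 | 2 | 0 | 25 | −25, 0, 25 | 0.06, 0.80, 0.14 |
| 10 | 5.5 | 4.5 | 32 | 4.5, 32 | 0.80, 0.20 |

Both distributions have mean $m$ and variance $121$. In each, $z$ is the position of the inner atom, $y$ is its distance from the mean, and the remaining mass lies on the limits $\pm(z+r)$.

### B. Comparison of Proofs

Three routes to Theorem 1 are compared.

① M1 is the proof in [2]. It needs strong duality for an infinite-dimensional problem, a rescaling and elimination of the dual variables, and a minimization in two cases. A set equality with further cases and subcases follows, and then the maximization over the moments.

② M2 is the proof that can be assembled from [4, Theorem 1] or [5, Theorem 2.2] together with [6]. It avoids strong duality, but it must establish a three-regime bound and check three extremal distributions. That bound concerns an open interval containing the mean, with positive variance, so the boundary and degenerate situations must be added. The piecewise formula must then be maximized over the moments and shown to describe the same set as (4)-(8).

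③ M3 is the proof in Appendix A. It uses one inequality and one family of distributions. There is no intermediate formula to convert, since the second-moment identity of the family already has the form of (4). All that remains of the regimes is the alternative in (A5), whose two branches give the same conclusion at once.

## IV. Conclusion

This letter reproves the SOCP reformulation of [2] in the setting of its original proof. Markov's inequality shows that the conic constraints are safe, and a distribution with at most three atoms and prescribed tail mass shows that they are necessary. The same distribution gives the auxiliary variables a probabilistic meaning and explicit values.

## Appendix A

*Proof of Theorem 1:* fix $\boldsymbol{x}$ and drop it from the notation. Put $T=T_1$, $\beta=b-T_2$, and $\omega=\boldsymbol{a}^{\mathrm T}\boldsymbol{\xi}+\beta$, and let $m,s$ be as in (9). Constraint (3) says that

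$$\mathbb{P}(|\omega|>T)\le\varepsilon\qquad\forall\,\mathbb{P}\in\mathcal{P}. \tag{A1}$$

If $\boldsymbol{a}=\boldsymbol{\lambda}_1-\boldsymbol{\lambda}_2$ with $\boldsymbol{\lambda}_1,\boldsymbol{\lambda}_2\ge\boldsymbol{0}$, then $\boldsymbol{a}^{\mathrm T}\boldsymbol{\mu}\le\boldsymbol{\lambda}_1^{\mathrm T}\overline{\boldsymbol{\mu}}-\boldsymbol{\lambda}_2^{\mathrm T}\underline{\boldsymbol{\mu}}$ throughout the box of means. Equality holds at a vertex when $\boldsymbol{\lambda}_1,\boldsymbol{\lambda}_2$ are the positive and negative parts of $\boldsymbol{a}$. The same applies to $-\boldsymbol{a}$, so nonnegative multipliers satisfying (5)-(7) exist exactly when $m\le y+z$. It remains to show that (A1) holds if and only if some $y,z$ satisfy

$$y\ge0,\quad 0\le z\le T,\quad m\le y+z,\quad y^2+s^2\le\varepsilon(T-z)^2. \tag{A2}$$

**1) Sufficiency.** Assume (A2), and let $\mathbb{P}\in\mathcal{P}$. Since $|\mathbb{E}\omega|\le y+z$, there is a $c\in[-z,z]$ with $|\mathbb{E}\omega-c|\le y$. Thus

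$$\mathbb{E}(\omega-c)^2=(\mathbb{E}\omega-c)^2+\operatorname{Var}\omega\le y^2+s^2\le\varepsilon(T-z)^2. \tag{A3}$$

The event $|\omega|>T$ implies $|\omega-c|>T-z$, which has probability at most $\varepsilon$ by Markov's inequality. (If $T=z$, then (A3) gives $\omega=c$ almost surely.) This proves (A1).

**2) Necessity.** Assume (A1), and let $\boldsymbol{\mu}^*$ attain the maximum in (9). Changing the sign of $(\boldsymbol{a},\beta)$ affects neither (A1) nor (A2), so we may assume $\boldsymbol{a}^{\mathrm T}\boldsymbol{\mu}^*+\beta=m$.

Fix $p\in(\varepsilon,1)$. For $q\in[0,p]$ we have $p-q^2>0$, and we set

$$r=\frac{s}{\sqrt{p-q^2}},\qquad y=qr,\qquad z=m-y,\qquad\text{so that}\quad y^2+s^2=pr^2. \tag{A4}$$

As $q$ runs from $0$ to $p$, the value $y$ moves continuously and monotonically from $0$ to $s\sqrt{p/(1-p)}$. Take the largest $q\in[0,p]$ for which $y\le m$. Then $y=\min\{m,s\sqrt{p/(1-p)}\}$, both $y$ and $z$ are nonnegative, and

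$$z=0\quad\text{or}\quad q=p. \tag{A5}$$

Let $\boldsymbol{\eta}\in\mathbb{R}^K$ have independent coordinates, each equal to $1$, $-1$, $0$ with probabilities $(p+q)/2$, $(p-q)/2$, $1-p$. Each coordinate has mean $q$ and variance $p-q^2$. Factor $\overline{\boldsymbol{\Sigma}}=\boldsymbol{L}\boldsymbol{L}^{\mathrm T}$ with $\boldsymbol{L}$ square. The row $\boldsymbol{a}^{\mathrm T}\boldsymbol{L}$ has length $s$, so after multiplying $\boldsymbol{L}$ on the right by an orthogonal matrix, $\boldsymbol{a}^{\mathrm T}\boldsymbol{L}=(s,0,\dots,0)$. With $\boldsymbol{e}$ the all-ones vector, define

$$\boldsymbol{\xi}=\boldsymbol{\mu}^*+\frac{\boldsymbol{L}(\boldsymbol{\eta}-q\boldsymbol{e})}{\sqrt{p-q^2}},\qquad\text{so that}\quad\omega=m+r(\eta_1-q)=z+r\eta_1. \tag{A6}$$

This $\boldsymbol{\xi}$ has mean $\boldsymbol{\mu}^*$ and covariance $\overline{\boldsymbol{\Sigma}}$, so its distribution belongs to $\mathcal{P}$.

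By (A5), either $z=0$ or $\eta_1$ never equals $-1$. Hence $|\omega|=z+r$ whenever $\eta_1\ne0$, an event of probability $p>\varepsilon$. Now (A1) forces $z+r\le T$. Consequently

$$z\le T,\qquad y^2+s^2=pr^2\le p(T-z)^2. \tag{A7}$$

Thus $y,z$ satisfy (A2) with $p$ in place of $\varepsilon$. As $p\downarrow\varepsilon$, they converge to the values (10), which therefore satisfy (A2). ∎

## Appendix B

The text of [2] describes the moment bounds as a box, which could suggest comparing covariances entry by entry. Under that reading, the equivalence of (3) and (4)-(8) can fail. Take $K=2$ and

$$\underline{\boldsymbol{\mu}}=\overline{\boldsymbol{\mu}}=\boldsymbol{0},\quad\underline{\boldsymbol{\Sigma}}=\boldsymbol{I},\quad\overline{\boldsymbol{\Sigma}}=\boldsymbol{e}\boldsymbol{e}^{\mathrm T},\quad\boldsymbol{a}=(1,-1)^{\mathrm T},\quad b=0,\quad u=-l=1. \tag{B1}$$

Since $\boldsymbol{a}^{\mathrm T}\overline{\boldsymbol{\Sigma}}\boldsymbol{a}=0$, the system (4)-(8) is feasible with $y=z=0$. However, the uniform distribution on the four points $(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$ has mean $\boldsymbol{0}$ and covariance $\boldsymbol{I}$, and it gives $|\boldsymbol{a}^{\mathrm T}\boldsymbol{\xi}|=\sqrt2>1$ with probability one.

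Appendix A also proves the correct statement for this reading. It uses only that $\overline{\boldsymbol{\Sigma}}$ is an admissible covariance maximizing $\boldsymbol{a}^{\mathrm T}\boldsymbol{\Sigma}\boldsymbol{a}$ for the fixed $\boldsymbol{x}$. Let the covariance range over any nonempty compact set $\mathcal{S}$ of positive semidefinite matrices, and use a maximizer in place of $\overline{\boldsymbol{\Sigma}}$. Theorem 1 then holds with (4) replaced by

$$y^2+\max_{\boldsymbol{\Sigma}\in\mathcal{S}}\boldsymbol{a}(\boldsymbol{x})^{\mathrm T}\boldsymbol{\Sigma}\boldsymbol{a}(\boldsymbol{x})\le\varepsilon(T_1(\boldsymbol{x})-z)^2. \tag{B2}$$

For entrywise bounds given by two diagonal matrices, (B2) coincides with (4).

## References

[1] W. Xie and S. Ahmed, "Distributionally robust chance constrained optimal power flow with renewables: a conic reformulation," *IEEE Transactions on Power Systems*, vol. 33, no. 2, pp. 1860-1867, Mar. 2018.

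[2] L. Yang, Y. Xu, Z. Xu, and H. Sun, "Convex reformulation for two-sided distributionally robust chance constraints with inexact moment information," *Journal of Modern Power Systems and Clean Energy*, published online Oct. 2021, DOI: 10.35833/MPCE.2021.000160.

[3] H. L. Selberg, "Zwei Ungleichungen zur Ergänzung des Tchebycheffschen Lemmas," *Skandinavisk Aktuarietidskrift*, vol. 23, pp. 121-125, 1940.

[4] I. Pinelis, "Between Chebyshev and Cantelli," arXiv:1011.6065, 2010.

[5] R. A. Ion, C. A. J. Klaassen, and E. R. van den Heuvel, "Sharp inequalities of Bienaymé-Chebyshev and Gauß type for possibly asymmetric intervals around the mean," arXiv:2208.08813, 2022.

[6] I. Popescu, "Robust mean-covariance solutions for stochastic optimization," *Operations Research*, vol. 55, no. 1, pp. 98-112, 2007.

[7] Y.-L. Yu, Y. Li, D. Schuurmans, and C. Szepesvári, "A general projection property for distribution families," in *Advances in Neural Information Processing Systems 22*, 2009.
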